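# Faithful Belief Interpolation for Constrained Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate linear programming solves a constrained POMDP on a finite set of beliefs and executes the solution as a finite state controller. The reward and costs that the program predicts differ from those that the controller obtains. We determine how many beliefs make the predictions trustworthy. Call a belief set and its interpolation weights *faithful* if, for every policy of the program and every objective, the prediction error is at most $\delta$ times the policy's regret plus $\epsilon$, where $0<\epsilon\le\delta\le1$ and values lie in $[0,1]$. For $K$ constraints, a fixed number $d+1$ of states, a fixed discount factor and unrestricted numbers of actions and observations, the worst-case size of the smallest faithful belief set is

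$$\Theta\Big(\min\Big\{\frac{K+1}{\delta\epsilon},\frac1{\epsilon^2}\Big\}^{d/2}\Big).$$

If some policy meets every constraint with slack $\zeta$, we also show that there exist $O((K+1)(\zeta\epsilon)^{-d/2})$ beliefs, interpolation weights and adjusted cost bounds for which the program yields an exactly feasible controller within $\epsilon$ of the upper bound. This exponent is optimal. In both results the beliefs and the weights are adapted to the model.

## 1 Introduction

Constrained partially observable Markov decision processes (CPOMDPs) describe agents that maximize a reward while keeping expected costs, such as energy use or failure rates, within bounds (Isom, Meyn, and Braatz 2008). Poupart et al. (2015) introduced an approximate linear programming technique for them, called CALP. It fixes a finite set of beliefs and replaces every other belief by a convex combination of these. The weights serve twice. They define a linear program whose value is an upper bound on the optimum, and they are the transition probabilities of the controller that executes the solution.

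The two uses do not agree. The program treats the random choice of an interpolation point as information about the state, whereas the controller only flips a coin. Poupart et al. show that the exact costs can fall on either side of their bounds. They respond by adding beliefs and by searching for an artificial cost bound. This raises a question: how many beliefs does it take for the program to be right about its own controllers?

With $d+1$ states, a grid of order $\epsilon^{-d}$ beliefs makes all predictions accurate to $\epsilon$. We show that no choice of beliefs does better in the worst case. A planner, however, needs high accuracy only for policies that are nearly optimal. We show that if the error may also grow with a constant fraction of the regret, order $\epsilon^{-d/2}$ beliefs suffice. For a fixed discount factor and number of states, we determine the entire tradeoff, including its dependence on the number of constraints. No smoothness or mixing assumption is needed. We then show that, for strictly feasible problems, artificial bounds can enforce any number of constraints exactly while retaining the exponent $d/2$. This last result is an existence theorem.

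The main idea is to interpolate only between beliefs at which *every* policy has almost the same regret, in a multiplicative sense. Such errors remain small when the controller is executed, and the belief space can be covered by few regions of this kind.

## 2 Background

A CPOMDP has states $S=\{0,\dots,d\}$ with $d\ge1$, finite sets of actions and observations, distributions $\Pr(s'|s,a)$ and $\Pr(o|s',a)$, a discount factor $\gamma\in(0,1)$ and an initial belief $b_0$. The reward $R$ and the costs $C_1,\dots,C_K$ take values in $[0,1]$, and the costs have bounds $c_1,\dots,c_K$. Let $H=1/(1-\gamma)$. The notation $O_d$ hides factors that depend only on $d$.

We identify a belief with $(b(1),\dots,b(d))$, so that the belief space $B$ is a subset of $[0,1]^d$. The Bayes update of $b$ is $b^{ao}$. If $\Pr(o|b,a)=0$, we set $b^{ao}=b_0$.

For an objective $F(s,a)$, write $F(b,a)=\sum_s b(s)F(s,a)$. The value of a policy, which may be randomized and history dependent, is $(1-\gamma)E[\sum_t\gamma^tF(s_t,a_t)]$. It is an affine function $\alpha(b)$ of the initial belief. If $F$ ranges over an interval of length $L$, the slope of $\alpha$ lies in $[-L,L]^d$. The unconstrained optimal value $V_F^*(b)$ is the maximum of these functions, and $V_F^*(b)-\alpha(b)$ is the *regret* of the policy at $b$. The constrained problem is to maximize the value of $R$ while the value of each $C_k$ is at most $c_k$.

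An *interpolation scheme* consists of a finite set $\hat B\subset B$, containing $b_0$ and the corners of $B$, and for each belief $x$ a distribution $w(\cdot,x)$ on $\hat B$ with mean $x$. The approximate linear program is

$$\begin{aligned}\max_{y\ge0}\;&\sum_{b,a}y(b,a)R(b,a)\\ \text{s.t. }&\sum_{a'}y(b',a')=(1-\gamma)\mathbf 1[b'=b_0]+\gamma\sum_{b,a,o}y(b,a)\Pr(o|b,a)\,w(b',b^{ao})\quad\forall b'\\ &\sum_{b,a}y(b,a)C_k(b,a)\le c_k\quad\forall k.\end{aligned}\tag{1}$$

CALP chooses $w$ to minimize the expected squared Euclidean distance to $x$. We allow any scheme.

A *node policy* $\pi(a|b)$ gives an action distribution for each $b\in\hat B$. It defines the *predicted chain*

$$a_t\sim\pi(\cdot|b_t),\qquad o_{t+1}\sim\Pr(\cdot|b_t,a_t),\qquad x_{t+1}=b_t^{a_to_{t+1}},\qquad b_{t+1}\sim w(\cdot,x_{t+1}).$$

The solutions of the flow equations in (1) are the discounted occupancy frequencies of these chains (Altman 1999). The *predicted value* is $\hat V_F^\pi(b_0)=(1-\gamma)\hat E[\sum_t\gamma^tF(b_t,a_t)]$, where $\hat E$ refers to the predicted chain.

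The *controller* of $\pi$ follows the same rules, except that its observations come from the real system. Let $\alpha_b$ be its affine value function when it starts in node $b$. Its *exact value* is $V_F^\pi(b)=\alpha_b(b)$.

For every scheme, convexity of $V_F^*$ gives

$$\max_\pi\hat V_F^\pi(b)\ge V_F^*(b)\qquad\forall b\in\hat B\tag{2}$$

(Lovejoy 1991; Hauskrecht 2000). Poupart et al. deduce from this that (1) bounds the constrained optimum from above.

## 3 Faithful Interpolation

A tight upper bound does not imply a good controller. Consider two states and one observation, with the state redrawn uniformly at every step. One action always pays $1-\epsilon$. Two others guess the state and pay 1 if correct and 0 otherwise. Let $b_0$ be a corner and let $\hat B$ consist of the corners. The program has value 1, which is within $\epsilon$ of the optimum. Yet its only optimal policy guesses, and the controller earns $1-\gamma/2$.

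We therefore ask for a guarantee on the predictions themselves. Write $F_0=R$ and $F_k=1-C_k$, so that larger values are always better.

**Definition 1.** *A scheme is $(\delta,\epsilon)$-faithful if every node policy $\pi$ and every $F\in\{F_0,\dots,F_K\}$ satisfy*

$$\big|\hat V_F^\pi(b_0)-V_F^\pi(b_0)\big|\le\delta\,\big(V_F^*(b_0)-V_F^\pi(b_0)\big)+\epsilon.\tag{3}$$

Taking $\delta=\epsilon$ amounts to additive accuracy, up to a factor of two.

Faithfulness provides safe cost bounds without any search. Let $c_k^{\min}$ be the least achievable value of $C_k$, and let $\delta<1$. Replace $c_k$ in (1) by $c_k-\delta(c_k-c_k^{\min})-\epsilon$. By (3), an exact cost above $c_k$ forces a predicted cost above this number. Hence every feasible solution of the modified program gives a feasible controller.

## 4 Covering the Belief Space

Call a convex function $f$ on $B$ *$L$-regular* if it has a subgradient in $[-L,L]^d$ at every point. A *minorant* is an affine function that is at most $f$ on $B$ and has slope in $[-L,L]^d$. Given $\eta>0$, define

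$$\omega(\rho)=\eta^{1/4}(\rho+\eta)^{3/4}\le\rho+\eta\qquad(\rho\ge0).$$

The exponent below one will make errors summable over time.

A cover of $B$ by polytopes, called cells, is *$(\theta,\eta)$-fine* for $f$ if the following holds. Whenever $x$ and $b$ lie in a common cell and two minorants with slopes $g,g'$ are both within $\rho$ of $f$ at $x$,

$$|(g-g')\cdot(b-x)|\le\theta\,\omega(\rho).\tag{4}$$

Near a kink of $f$, such cells must be very thin. Nevertheless, no function requires more of them, up to a constant, than a quadratic does.

**Lemma 1.** *Let $f$ be $L$-regular, $0<\eta\le L$ and $0<\theta\le1$. There is a $(\theta,\eta)$-fine cover for $f$ whose cells have $O_d\big((L/(\theta^2\eta))^{d/2}\big)$ vertices in total.*

*Proof.* Dividing $f$, $\eta$ and $\rho$ by $L$, we may assume that $L=1$. We construct a norm at each point, bound the total volume in these norms, and apply a packing argument.

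*Distributions on slopes.* Let $f^*(g)=\max_{b\in B}(g\cdot b-f(b))$. For $x\in\mathbb R^d$ and $T>0$, consider the log-concave density

$$p_{x,T}(g)\propto\exp\big((g\cdot x-f^*(g))/T\big),\qquad g\in[-1,1]^d.$$

Let $\mu_T(x)$ be its mean and $\Sigma_T(x)$ its covariance. Differentiation shows that $\mu_T$ has Jacobian $\Sigma_T/T$.

We use the following standard fact (see Kim and Samworth 2016). There are $A,A'>0$, depending only on $d$, such that every upper semicontinuous log-concave density $q$ on $\mathbb R^d$ with mean zero and identity covariance satisfies $q(\xi)\le e^{A'-A|\xi|}$. We apply it to the density $q$ of $\xi=\Sigma_T^{-1/2}(g-\mu_T)$. It gives constants $\kappa_1\ge1\ge\kappa_2>0$, depending only on $d$, with two properties.

(a) If $x\in B$ and two minorants with slopes $g,g'$ are within $T$ of $f$ at $x$, then $|(g-g')\cdot u|\le\kappa_1\sqrt{u^\top\Sigma_T(x)u}$ for all $u$.

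Indeed, $g\cdot x-f^*(g)$ is at most $f(x)$ for every slope, and at least $f(x)-T$ for these two. So the density at both slopes is at least $1/e$ of its maximum. The maximum of $q$ is bounded below in terms of $d$, because half of its mass lies in the ball of radius $\sqrt{2d}$. The tail bound then gives $|\xi|=O_d(1)$ for both slopes, and Cauchy–Schwarz gives (a).

(b) If $\sqrt{u^\top\Sigma_T(x)u}\le\kappa_2T$, then $\frac12\Sigma_T(x)\preceq\Sigma_T(x+u)\preceq2\Sigma_T(x)$.

Indeed, moving from $x$ to $x+u$ multiplies $q$ by $e^{v\cdot\xi}$, with $|v|\le\kappa_2$, and renormalizes it. The multiplication changes the moments of order at most two by no more than $\int(1+|\xi|^2)(e^{\kappa_2|\xi|}-1)e^{A'-A|\xi|}d\xi$. This tends to zero with $\kappa_2$.

*Local norms.* Let $T_j=16^j\eta$ for $j\ge0$, and define

$$\Psi(x)=x+\sum_j4^{-j}\mu_{T_j}(x),\qquad J(x)=I+\sum_j4^{-j}\frac{\Sigma_{T_j}(x)}{T_j},\qquad\|u\|_x=\sqrt{\frac{u^\top J(x)u}{\eta}}.$$

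Both series converge uniformly, so $J$ is the Jacobian of $\Psi$. Since $J\succeq I$, the map $\Psi$ is injective. It sends $Q=[-1,2]^d$ into $[-3,4]^d$. Therefore

$$\int_Q\sqrt{\det J}\le\int_Q\det J=\operatorname{vol}\Psi(Q)\le7^d.\tag{5}$$

By the definition of $J$,

$$\sqrt{u^\top\Sigma_{T_j}(x)u}\le8^j\eta\|u\|_x\le T_j\|u\|_x.$$

Applying (b) for every $j$, we obtain

$$\|u\|_x\le\kappa_2\ \Longrightarrow\ \tfrac12J(x)\preceq J(x+u)\preceq2J(x).\tag{6}$$

Given $\rho$, take the least $j$ with $T_j\ge\rho$. Then $T_j\le16(\rho+\eta)$, so $8^j\eta=\eta^{1/4}T_j^{3/4}\le8\omega(\rho)$. By (a), the slopes in (4) satisfy

$$|(g-g')\cdot u|\le8\kappa_1\|u\|_x\,\omega(\rho).\tag{7}$$

*Packing.* Let $\tau=\kappa_2\theta/(72\kappa_1\sqrt d)$ and $E_x=\{x+u:\|u\|_x\le\tau\}$. For $x\in B$, this ellipsoid lies in $Q$. By (6), the integral of $\sqrt{\det J}$ over it is at least $(\tau^2\eta/2)^{d/2}$ times the volume of the unit ball. By (5), a disjoint family of such ellipsoids has $O_d((\theta^2\eta)^{-d/2})$ members. Fix a maximal disjoint family, with centers $x_i\in B$.

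For each $x\in B$, the ellipsoid $E_x$ meets some $E_{x_i}$. Using (6) twice at a common point gives $\|x-x_i\|_{x_i}\le3\tau$. Let $P_i$ be a cube of half-width $3\tau$ centered at $x_i$, in orthonormal coordinates for $\|\cdot\|_{x_i}$. The cells $P_i\cap B$ then cover $B$.

Every point of $P_i$ is within $3\sqrt d\,\tau\le\kappa_2$ of $x_i$ in this norm. By (6), any $x,b\in P_i$ satisfy $\|b-x\|_x\le9\sqrt d\,\tau\le\theta/(8\kappa_1)$. Hence (7) implies (4). Each cell is defined by $3d+1$ inequalities and so has at most $\binom{3d+1}{d}$ vertices. □

A cover defines a scheme. Let $\hat B$ consist of $b_0$ and the vertices of the cells. To interpolate $x$, take a cell that contains it and write $x$ as any convex combination of the vertices of that cell.

Two properties of fine covers will be useful.

**Sums.** If $f_0,\dots,f_K$ are 1-regular, a cover that is $(\theta,\eta)$-fine for their $(K+1)$-regular sum is $(\theta,\eta)$-fine for each $f_k$. To see this, add the same tangents of the other summands at $x$ to both minorants of $f_k$. This changes neither $g-g'$ nor $\rho$.

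**Perturbations.** If $f$ and $f'$ are $L$-regular and $|f-f'|\le\eta$, a cover that is $(\theta,\eta)$-fine for $f$ is $(3\theta,\eta)$-fine for $f'$. Lowering the two minorants of $f'$ by $\eta$ gives minorants of $f$ that are within $\rho+2\eta$ at $x$, and $\omega(\rho+2\eta)\le3\omega(\rho)$.

## 5 Policy Evaluation

Call a scheme *$(\theta,\eta)$-adapted* to an objective $F$ if (4) holds whenever $w(b,x)>0$ and $g,g'$ are the slopes of two policies with regret at most $\rho$ at $x$. The values of policies are minorants of $V_F^*$, so a fine cover for $V_F^*$ gives an adapted scheme.

Whatever node a controller starts in, it is a policy of the real system. Hence (4) applies to it, even though the label of a node need not be the true distribution of the state.

**Lemma 2.** *Let $0<\delta\le1$, and let the scheme be $(\theta,\eta)$-adapted to $F$ with $\theta=\delta/(8H)$. For every node policy $\pi$ and every $b\in\hat B$, with $r(b)=V_F^*(b)-V_F^\pi(b)$,*

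$$|\hat V_F^\pi(b)-V_F^\pi(b)|\le\delta\,(r(b)+\eta).\tag{8}$$

*If $\delta<1$ and $\pi$ maximizes $\hat V_F^\pi(b)$, then*

$$r(b)\le\hat V_F^\pi(b)-V_F^\pi(b)\le\frac{\delta\eta}{1-\delta}.\tag{9}$$

*Proof.* We first examine a single interpolation. Suppose $w(b',x)>0$ and a policy has regret $\rho$ at $x$ and regret $r$ at $b'$. Comparing it in (4) with a policy optimal at $x$ gives $r\ge\rho-\theta(\rho+\eta)$. Comparing it with a policy optimal at $b'$, whose regret at $x$ we call $\rho'$, gives $r\le\rho-\rho'+\theta(\rho+\rho'+\eta)$. Therefore

$$(1-\theta)(\rho+\eta)\le r+\eta\le(1+\theta)(\rho+\eta).\tag{10}$$

Now run the predicted chain from $b$. The evaluation equations of the controller, averaged over states drawn from $b_t$, read

$$\alpha_{b_t}(b_t)=\hat E\big[(1-\gamma)F(b_t,a_t)+\gamma\,\alpha_{b_{t+1}}(x_{t+1})\,\big|\,b_t\big].\tag{11}$$

Let $g_t$ be the slope of $\alpha_{b_t}$. Multiplying (11) by $\gamma^t$, taking expectations and summing gives

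$$\hat V_F^\pi(b)-V_F^\pi(b)=\sum_{t\ge1}\gamma^t\,\hat E[g_t\cdot(b_t-x_t)].\tag{12}$$

Since $\hat E[b_t|x_t]=x_t$, we may subtract from $g_t$ the slope of a policy optimal at $x_t$. With $\rho_t=V_F^*(x_t)-\alpha_{b_t}(x_t)$, inequality (4) then gives

$$|\hat V_F^\pi(b)-V_F^\pi(b)|\le\theta\sum_{t\ge1}\gamma^t\,\hat E[\omega(\rho_t)].\tag{13}$$

Next we bound future regret by initial regret. By Bellman's equation,

$$V_F^*(b_t)\ge\hat E[(1-\gamma)F(b_t,a_t)+\gamma V_F^*(x_{t+1})\,|\,b_t].$$

Subtracting (11) gives $r(b_t)\ge\gamma\hat E[\rho_{t+1}|b_t]$. By (10), $r(b_t)+\eta\le(1+\theta)(\rho_t+\eta)$ for $t\ge1$. Induction yields

$$\hat E[\rho_t+\eta]\le\Big(\frac{1+\theta}{\gamma}\Big)^t(r(b)+\eta).$$

Since $\omega$ is concave and $\gamma(1+\theta)^3\le e^{-1/H+3\theta}\le e^{-1/(2H)}$,

$$\gamma^t\,\hat E[\omega(\rho_t)]\le\big(\gamma(1+\theta)^3\big)^{t/4}\omega(r(b))\le e^{-t/(8H)}(r(b)+\eta).$$

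The exponentials sum to at most $8H$, so (13) implies (8).

If $\pi$ maximizes the predicted value, (2) gives the first inequality in (9). With (8), it implies $r(b)\le\delta\eta/(1-\delta)$. Substituting this into (8) gives the second. □

**Theorem 1.** *For every CPOMDP and all $0<\epsilon\le\delta\le1$, there is a $(\delta,\epsilon)$-faithful scheme with*

$$|\hat B|=O_d\Big(H^d\min\Big\{\frac{K+1}{\delta\epsilon},\frac1{\epsilon^2}\Big\}^{d/2}\Big).$$

*Proof.* Apply Lemma 1 to $f=\sum_kV_{F_k}^*$ with $L=K+1$, $\theta=\delta/(8H)$ and $\eta=\epsilon/\delta$. By the sum property, the scheme is adapted to every $F_k$, and (8) becomes (3). This gives the first term of the minimum.

For the second, take as cells the intersections of $B$ with grid cubes of side $\epsilon/(dH)$. Each expectation in (12) is then at most $\epsilon/H$ in absolute value, so the total error is at most $\epsilon$. □

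## 6 Artificial Cost Bounds

The safe bounds of Section 3 leave part of the cost budget unused. For one constraint, Poupart et al. instead tune an artificial bound by binary search. We show that suitable artificial bounds exist for any number of constraints, and that a constant $\delta$ is then enough. The scheme must be adapted to a weighted combination of the objectives. The right weights depend in turn on the scheme, so we choose both by a fixed point argument.

**Theorem 2.** *Let $\zeta,\epsilon\in(0,1]$, and suppose some policy has cost at most $c_k-\zeta$ for every $k$. There exist a scheme with*

$$|\hat B|=O_d\big((K+1)H^d(\zeta\epsilon)^{-d/2}\big),$$

*bounds $\hat c_1,\dots,\hat c_K$ and a node policy $\pi$ with the following properties.*

1. *The predicted occupancy frequencies of $\pi$ are optimal for (1) with bounds $\hat c$.*
2. *The controller of $\pi$ satisfies all the original constraints.*
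3. *Its exact reward is at most $\epsilon$ below the value of (1) with the original bounds, and at most $\epsilon$ below the constrained optimum.*

*Proof.* Let $\mathcal Z=\{z\in\mathbb R_{\ge0}^K:\|z\|_1\le2/\zeta\}$ and $G_z=R-\sum_kz_kC_k$. Each $V_{G_z}^*$ is $(3/\zeta)$-regular, and $|V_{G_z}^*-V_{G_{z'}}^*|\le\|z-z'\|_1$.

Triangulate $\mathcal Z$ into simplices of $\ell_1$-diameter at most $\epsilon$. For each vertex $v$, Lemma 1 applied to $V_{G_v}^*$ with $\theta=1/(48H)$ and $\eta=\epsilon$ gives a scheme $(\hat B_v,w_v)$ of size $O_d(H^d(\zeta\epsilon)^{-d/2})$.

Let $\lambda_v(z)$ be the barycentric coordinates of $z$ in the triangulation. On the union of all the sets $\hat B_v$, define $w_z=\sum_v\lambda_v(z)w_v$. This scheme is continuous in $z$. By the perturbation property, it is $(1/(16H),\epsilon)$-adapted to $G_z$.

For a node policy $\pi$ on the union, let $e_k(z,\pi)$ be its exact cost under $w_z$ minus $c_k$. Associate with $(z,\pi)$ all pairs $(z',\pi')$ such that

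- $z'$ maximizes $z'\cdot e(z,\pi)$ over $\mathcal Z$, and
- at every node, $\pi'$ uses only optimal actions of the predicted MDP with weights $w_z$ and reward $G_z$.

These sets of pairs are nonempty and convex. The correspondence has a closed graph, because exact costs and optimal action values are continuous. Kakutani's (1941) theorem gives a fixed point $(z,\pi)$.

At most $K+1$ of the coordinates $\lambda_v(z)$ are positive. Let $\hat B$ be the union of the corresponding sets $\hat B_v$. Neither the predicted chain nor the controller leaves it.

Write $e=e(z,\pi)$ and $U=\hat V_{G_z}^\pi(b_0)+z\cdot c$. Inequality (9) with $\delta=1/2$ gives

$$V_R^\pi(b_0)-z\cdot e\ge U-\epsilon.\tag{14}$$

By (2), $U\ge V_{G_z}^*(b_0)+z\cdot c$. Evaluating $G_z$ under the strictly feasible policy shows that $U\ge\zeta\|z\|_1$.

Suppose some $e_k$ is positive. The choice of $z$ then forces $\|z\|_1=2/\zeta$ and $z\cdot e>0$. By (14), $V_R^\pi(b_0)>2-\epsilon\ge1$, which is impossible. Hence $e\le0$, which is claim 2, and the choice of $z$ gives $z\cdot e=0$.

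By weak duality, $U$ is at least the value of (1) and at least the constrained optimum. So (14) gives claim 3.

Finally, let $\hat c_k$ be the predicted cost of $\pi$. A policy with predicted costs at most $\hat c$ and a larger predicted reward would have a larger predicted value of $G_z$. This proves claim 1. □

## 7 Belief Set Generation

CALP grows $\hat B$ by adding, in each round, the $n$ successor beliefs with the largest Euclidean interpolation distance. Theorem 3 of Poupart et al., whose proof is given informally, states that the gap between the bound and the controller eventually closes. The statement needs an additional assumption, at least when $n=1$.

**Proposition 1.** *There is an unconstrained three-state POMDP on which this procedure, with $n=1$, never brings the gap below a fixed positive constant.*

*Proof.* In this proof we write beliefs as triples. The state never changes, $b_0$ is uniform, and observations do not depend on the action. Observation $o_1$ has probabilities $(\frac12,\frac12,\frac18)$ in the three states, and $o_2$ has probabilities $(\frac1{40},\frac9{40},0)$. With the remaining probability, the state is revealed. The two actions have rewards $(0.9,0,0)$ and $(0,0.1,0)$.

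Let $b_t\propto(1,1,4^{-t})$ and $x=(0.1,0.9,0)$. Suppose $\hat B$ consists of the corners and $b_0,\dots,b_t$. The only new successors are $x$ and $b_{t+1}$.

The belief $x$ must be interpolated by the first two corners, with expected squared distance $0.18$. The third coordinate of $b_{t+1}$ is at most one third of that of $b_t$. So any interpolation of $b_{t+1}$, even one allowed to use $x$, puts weight at least $2/3$ on $x$ and the first two corners. Each of these is at squared distance at least $0.32$ from $b_{t+1}$. Its interpolation distance therefore exceeds $0.21$.

Thus $b_{t+1}$ is added, and by induction $x$ is never added. Revealing the state at $x$ raises the best immediate reward from $0.09$ to $0.18$. Since $\Pr(o_2|b_0,a)=1/12$, the bound always exceeds the optimum by at least $0.09\,\gamma(1-\gamma)/12$. □

Our covers are defined through optimal value functions, but these need not be known in advance. Alg. 1 uses the exact evaluation of each controller to shape the cells of the next round.

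**Algorithm 1** Iterative Refinement

1. **inputs:** POMDP, objective $F$ with values in $[0,1]$, accuracy $\eta^*\in(0,1]$
2. $f\leftarrow0$, $\eta\leftarrow1$
3. **while** $\eta>\eta^*$ **do**
4. &emsp;$(\hat B,w)\leftarrow$ scheme of Lemma 1 for $f$, with $L=1$, $\theta=1/(120H)$ and $\eta$
5. &emsp;$\pi\leftarrow$ node policy that maximizes the predicted value of $F$ at every node
6. &emsp;compute $\alpha_b$ for all $b\in\hat B$ by evaluating the controller
7. &emsp;$f\leftarrow\max_b\alpha_b$, $\eta\leftarrow\eta/2$
8. **output:** $f$

**Theorem 3.** *Alg. 1 returns $f$ with $|f-V_F^*|\le\eta^*$ after $\lceil\log_2(1/\eta^*)\rceil$ rounds, each using $O_d(H^d(\eta^*)^{-d/2})$ beliefs. Consequently, a scheme as in Theorem 1 can be obtained by solving only linear programs whose belief sets obey the size bound of that theorem.*

*Proof.* We show that $f$ is 1-regular and $|f-V_F^*|\le\eta$ at the start of each round. This holds initially. By the perturbation property, the scheme in line 4 is $(1/(40H),\eta)$-adapted to $F$. Inequality (9) with $\delta=1/5$ gives $r(b)\le\eta/4$ at every node.

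For any belief $x$, choose $b$ with $w(b,x)>0$. By (10), the regret $\rho$ of $\alpha_b$ at $x$ satisfies $\rho+\eta\le\frac{40}{39}\cdot\frac54\eta<\frac32\eta$. So the new $f$, a maximum of policy values, is 1-regular and within $\eta/2$ of $V_F^*$. The sizes follow from Lemma 1.

For the last claim, the grid in Theorem 1 needs no value function. For the other construction, run Alg. 1 on each $F_k$ with $\eta^*=\epsilon/\delta$. Then apply Lemma 1 to the sum of the outputs, with $\theta=\delta/(24H)$ and $\eta=\eta^*$. The sum and perturbation properties, together with Lemma 2, give faithfulness. □

This theorem bounds the number and size of the linear programs. We do not analyze the running time of the geometric step in line 4.

## 8 Lower Bounds

We now show that, for fixed $d$ and $\gamma$, Theorem 1 is tight in $K$, $\delta$ and $\epsilon$, and Theorem 2 is tight in $\zeta$ and $\epsilon$. The examples have one observation and a number of actions that grows with the required accuracy.

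**Theorem 4.** *Fix $d\ge1$ and $\gamma\in(0,1)$, and let $\kappa=(\gamma/(67d^3))^d$.*

*(i) For all $K\ge0$ and $0<\epsilon\le\delta\le1$, there is a CPOMDP in which every $(\delta,\epsilon)$-faithful scheme has $|\hat B|\ge\kappa\min\{(K+1)/(\delta\epsilon),\epsilon^{-2}\}^{d/2}$.*

*(ii) For all $0<\zeta\le1/4$ and $0<\epsilon<1/2$, there is a CPOMDP with one constraint, feasible with slack $\zeta$, in which the value of (1) is within $\epsilon$ of the optimum only if $|\hat B|\ge\kappa(4\zeta\epsilon)^{-d/2}$.*

*Proof.* (i) Set

$$m=K+1,\qquad h=\max\{\epsilon,\sqrt{\delta\epsilon/m}\},\qquad\beta=\tfrac12\min\{1,\sqrt{m\epsilon/\delta}\}.$$

Let $X$ be the grid in $[0,1/d]^d$ that contains the origin and has spacing $67d^2h/\gamma$. Then $X\subset B$ and $|X|\ge\kappa h^{-d}$. Let $b_0$ be the origin. For $0\le k<m$ and $g\in[-1,1]^d$, define

$$\phi_k(b,g)=\sum_{i=1}^d\Big[g_i\Big(b(i)-\frac km\Big)-\frac{g_i^2}{m}\Big],\qquad u_k(b)=\max_g\phi_k(b,g).$$

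An action is a pair $(x,g)$ with $x\in X$. It draws the next state from $x$, whatever the current state. The vector $g$ ranges over a finite set: the maximizers of each $\phi_k$ at each point of $X$, together with their shifts by $\pm\beta$ in one coordinate that remain in $[-1,1]^d$. The objectives are

$$F_k(b,(x,g))=\frac12+\frac{\phi_k(b,g)-\gamma u_k(x)}{8d}.$$

They are affine in $b$ and take values in $[0,1]$.

Let $x_0=b_0$, and let $(x_{t+1},g_t)$ be the action at time $t$. The terms $u_k$ telescope, so the regret of any policy for $F_k$ is

$$\frac{1-\gamma}{8d}\sum_t\gamma^tE\big[u_k(x_t)-\phi_k(x_t,g_t)\big].$$

Fix a scheme, a point $x\in X$ and a coordinate $i$. Choose $k$ with $0\le x(i)-k/m\le1/m$. The maximizer $g^*$ of $\phi_k(x,\cdot)$ then has $g_i^*\in[0,1/2]$.

Consider the node policy that plays $(x,g(b))$ at node $b$. At $b_0$, let $g(b_0)$ maximize $\phi_k(b_0,\cdot)$. At other nodes, let $g(b)$ be $g^*$ with coordinate $i$ shifted by $+\beta$ if $b(i)\ge x(i)$, and by $-\beta$ otherwise.

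Time zero contributes neither regret nor prediction error. At every later time, the node has distribution $w(\cdot,x)$ and the real state is an independent draw from $x$. The weights have mean $x$, so the predicted value minus the exact value, minus $\delta$ times the regret, equals

$$\frac{\gamma}{8d}\sum_bw(b,x)\Big[(g(b)-g^*)\cdot(b-x)-\delta\big(u_k(x)-\phi_k(x,g(b))\big)\Big].\tag{15}$$

For $b\ne b_0$, the bracket is $\beta|b(i)-x(i)|-\delta\beta^2/m$. For $b=b_0$ it is nonnegative, because $\delta\le1$ and

$$(g(b_0)-g^*)\cdot(b_0-x)=\big[u_k(b_0)-\phi_k(b_0,g^*)\big]+\big[u_k(x)-\phi_k(x,g(b_0))\big].$$

Let $D_i=\sum_bw(b,x)|b(i)-x(i)|$. Positive and negative deviations balance, so the nodes other than $b_0$ contribute at least half of $D_i$. Faithfulness bounds (15) by $\epsilon$, and therefore

$$D_i\le\frac{16d\epsilon}{\gamma\beta}+\frac{2\delta\beta}{m}\le\frac{33dh}{\gamma}.$$

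Summing over $i$ shows that some node lies within $\ell_1$-distance $33d^2h/\gamma$ of $x$. This is less than half the spacing of $X$, so distinct points of $X$ require distinct nodes.

(ii) Take the model above with $m=\delta=1$ and with $4\zeta\epsilon$ in place of $\epsilon$. Call its single objective $F$. Add to each action a bit $j\in\{0,1\}$ that does not affect the dynamics, and set

$$R=j,\qquad C_1=\frac{1-F}2+2\zeta j,\qquad c_1=\frac{1-V_F^*(b_0)}2+\zeta.$$

The constraint can be met with slack $\zeta$, and the optimal reward is $1/2$.

Suppose a node policy had $\hat V_F^\pi(b_0)>V_F^*(b_0)+4\zeta\epsilon$. Letting it choose $j=1$ with probability slightly above $1/2+\epsilon$ would give a feasible solution of (1) with value above $1/2+\epsilon$. So if the value of (1) is within $\epsilon$ of the optimum, no such policy exists. For $\delta=1$, expression (15) equals $\hat V_F^\pi(b_0)-V_F^*(b_0)$, and is thus at most $4\zeta\epsilon$. This is the only consequence of faithfulness used in (i), so the same count applies. □

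## 9 Related Work

The program (1), its controller and the use of artificial bounds are due to Poupart et al. (2015). Helmeczi, Kavaklioglu, and Cevik (2022) study related grid-based programs. The guarantees we know for discretization are of first order in the mesh, which corresponds to $\epsilon^{-d}$ beliefs. They include those of Lovejoy (1991) for POMDPs and of Saldi (2019) for Lipschitz constrained MDPs. Zaccaria et al. (2026) bound constraint violations for finite history windows under filter stability, which we do not assume. Walraven and Spaan (2018) meet constraints by mixing separately computed policies, and Kutay, Eryilmaz, and Shroff (2026) study the limits and design of unconstrained finite-memory controllers.

The exponent $d/2$ is classical for approximating a convex function by a piecewise linear one (Dudley 1974; Bronshteyn and Ivanov 1975). Those theorems can be used to build a small upper bound or, separately, a small controller. They do not control the controller that executes the interpolation, as the example in Section 3 shows. Our contribution is a single program whose predictions are accurate for all of its policies and objectives, together with the sharp size of such a program.

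Several ideas come from elsewhere. Judging a belief approximation by its effect on decisions goes back to Poupart and Boutilier (2000). The mixed tolerance in (3) follows relative approximation in geometry (Har-Peled and Sharir 2011). Lemma 1 is a variant of covering a convex body by Macbeath regions (Bárány and Larman 1988; Arya, da Fonseca, and Mount 2017; Abdelkader and Mount 2018). Such covers correspond to the linear modulus $\rho+\eta$, which would lose logarithmic factors in our argument. The covariance norm is that of the entropic barrier (Bubeck and Eldan 2015), and the change of variables in (5) follows Klartag (2006). We combine these norms across temperatures to obtain the sublinear modulus $\omega$.

## 10 Conclusion

For a fixed number of states and a fixed discount factor, we determined how many beliefs an interpolated linear program needs in the worst case to predict the performance of its own controllers. Additive accuracy $\epsilon$ requires order $\epsilon^{-d}$ beliefs. Allowing a constant fraction of the regret as additional error reduces this to order $\epsilon^{-d/2}$ for a fixed number of constraints. For strictly feasible problems, the smaller exponent also suffices for an exactly feasible controller within $\epsilon$ of the upper bound.

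We have not shown that the factor $H^d$, or the factor $K+1$ in Theorem 2, is necessary. It would also be interesting to compute the artificial bounds efficiently, to decide whether unrestricted Euclidean interpolation can attain the same rates, and to test the construction on benchmark problems.
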